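# The Number of Mesh Points Needed for Two-Sided Linear Infinite Dimensional Inequalities

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider the constraint $|\langle a(\alpha),z\rangle|\le1$ for all $\alpha$ in an interval, where $z\in\mathbb R^n$, $a$ is continuous and every function $\langle a(\cdot),z\rangle$ has at most $K$ monotone pieces. It is shown that one mesh of $O(Kn^{1/4}\varepsilon^{-1/2})$ points reproduces the constraint, for all $z$, with relative error $\varepsilon$. For large $n$ and $\varepsilon\le1/2$, examples show that this number is optimal up to an absolute constant when $n^{3/2}\le K\le e^{cn}$, and up to a factor of order $\log^3n$ when $n\le K\le n^{3/2}$. If the components of $a$ are linearly independent and $K=n-1$, then $O(n\varepsilon^{-1/2})$ points suffice.

## 1. Introduction

A tolerance on a response that is linear in the design parameter, such as the amplitude response of a linear phase filter, leads to a constraint on $z\in\mathbb R^n$ of the form

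$$|\phi(z,\alpha)|\le1\ \text{ for all }\alpha\in A,\qquad \phi(z,\alpha)\triangleq\langle a(\alpha),z\rangle, \tag{1}$$

where $A$ is a compact interval. In computation $A$ is replaced by a finite set $X$. Let

$$\psi(z)\triangleq\max_{\alpha\in A}|\phi(z,\alpha)|,\qquad \psi_X(z)\triangleq\max_{\alpha\in X}|\phi(z,\alpha)|.$$

We call $X\subset A$ an *$\varepsilon$-mesh* if

$$\psi_X(z)\ge(1-\varepsilon)\psi(z)\quad\text{for all }z\in\mathbb R^n, \tag{2}$$

and denote the least size of an $\varepsilon$-mesh by $q(a,\varepsilon)$. Condition (2) says that every $z$ which is feasible on $X$ becomes feasible on $A$ when multiplied by $1-\varepsilon$.

Mayne and Polak [1], building on [2], give a quadratically convergent algorithm for infinite dimensional inequalities. They identify a finite number of local maxima in $\alpha$ as the essential hypothesis. Their mesh of $q$ intervals gives errors of at most $cq^{-2}$ once $q\ge q^*$, so it is enough to take $q$ inversely proportional to the length of the Newton step. However, $c$ and $q^*$ come from bounds on derivatives and from nondegeneracy of the maxima, and are not estimated in terms of the number of maxima. The discretization bounds of Still [3] also depend on smoothness.

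In approximation theory, (2) is studied as sampling discretization of the uniform norm. For general $a$ and fixed $\varepsilon$, Kashin, Konyagin and Temlyakov [4] show that exponentially many points in $n$ suffice and may be necessary. Krieg, Pozharska, Ullrich and Ullrich [5] show that $2n$ points determine $\psi$ up to a factor $O(\sqrt n)$. Small meshes are known for particular spaces, such as polynomials [6] and exponential sums, through Bernstein–Markov inequalities; see the surveys [7,8].

We ask how far the mesh estimate can be improved, for the constraint (1), when only the number of local maxima is known. Let $Q(n,K,\varepsilon)$ be the supremum of $q(a,\varepsilon)$ over all continuous $a$ for which every $\phi(z,\cdot)$ has at most $K$ monotone pieces. Our main result is that, for large $n$, $n^{3/2}\le K\le e^{c_0n}$ and $0<\varepsilon\le1/2$,

$$c\,Kn^{1/4}\varepsilon^{-1/2}\le Q(n,K,\varepsilon)\le137\,Kn^{1/4}\varepsilon^{-1/2}, \tag{3}$$

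where $c,c_0>0$ are absolute constants. Thus the $q^{-2}$ law holds on a suitable mesh with no smoothness or nondegeneracy at all, and in this range its optimal constant is of order $K^2\sqrt n$. In particular, a fixed number of mesh points per local maximum does not suffice, wherever the points are placed. To our knowledge, neither inequality in (3) has appeared before. The lower bound concerns meshes that serve all $z$ at once; it does not apply to points chosen separately for each $z$.

The upper bound, which holds for all $n$ and $K$, is proved in §2, and the lower bound in §3. In §4 a second construction covers $n\le K\le n^{3/2}$, with a logarithmic loss. In §5 we show that the factor $n^{1/4}$ disappears when $K$ is as small as linear independence permits.

## 2. A Quadratically Accurate Mesh

Let $h$ be a real function on an ordered set. A *zigzag of length $k$* is a sequence $t_0<\dots<t_k$ for which the differences $h(t_i)-h(t_{i-1})$ are nonzero and alternate in sign. Let $\ell(h)$ be the greatest length of a zigzag. For nonconstant $h$, continuous on $A$ or defined on a finite set, this is the least number of monotone pieces of $h$. Throughout, $c$ and $C$ denote positive absolute constants which may change from line to line, and an unmarked norm is Euclidean.

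**Assumption 1.** $a:A\to\mathbb R^n$ is continuous.

**Assumption 2.** $\ell(\phi(z,\cdot))\le K$ for all $z\in\mathbb R^n$, where $K\ge1$ is an integer.

A continuous function with $k$ local maximizers has $\ell\le2k$. Conversely, a nonconstant polynomial with $\ell\le K$ has at most $K/2+1$ local maximizers. Assumption 2 is therefore a uniform, quantitative version of the hypothesis in [1].

The upper bound also covers $|\langle a(\alpha),z\rangle-b(\alpha)|\le1$, provided $b$ is continuous and each $\langle a,z\rangle-b$ has $\ell\le K$. One appends $b$ to $a$. Assumption 2 then follows by scaling and by the stability of zigzags under small perturbations.

The mesh is obtained by equidistributing length and turning, as in the approximation of convex curves [9]. Let $T=\{t_0<\dots<t_M\}$, let $p\in\{1,2\}$ and let $u:T\to\mathbb R^d$. Write

$$u(t_j)-u(t_{j-1})=\lambda_je_j,\qquad\lambda_j\ge0,\quad\|e_j\|_p=1.$$

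Each run of zero increments is given the direction of one adjacent nonzero increment. If $u$ is constant, all the $e_j$ are taken equal. Put

$$\omega_j\triangleq\lambda_j+\lambda_{j+1}+\|e_{j+1}-e_j\|_p,\qquad0<j<M.$$

**Algorithm 1.**

*Data:* $T$, $u$, $p$, $\delta\in(0,1]$.

*Step 0:* Set $X=\{t_0,t_M\}$, $\Omega=0$, $j=1$.

*Step 1:* If $j\ge M$, stop. Otherwise add $\omega_j$ to $\Omega$.

*Step 2:* If $\Omega>\sqrt\delta$, add $t_j$ to $X$ and set $\Omega=0$.

*Step 3:* Increase $j$ by one and return to Step 1. □

**Lemma 2.1.** Suppose that $\|u(t)\|_p\le1$ on $T$ and that $\ell(\langle\xi,u(\cdot)\rangle)\le K$ for all $\xi\in\mathbb R^d$. Then the output of Algorithm 1 satisfies:

(i) $|X|\le137K\delta^{-1/2}$;

(ii) if $s<r<t$ lie in $T$ and $(s,t)\cap X=\emptyset$, then $u(r)$ is within distance $\delta$ of the segment $[u(s),u(t)]$ in the norm $\|\cdot\|_p$.

*Proof.* Every sequence $\langle\xi,e_j\rangle$ has fewer than $K$ sign changes. By Proposition A1 of the Appendix, $\sum\|e_{j+1}-e_j\|_p\le15K$.

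Next let $\hat u\triangleq(\rho,\rho u)$, where $\rho\triangleq1/\|(1,u)\|_p\ge1/2$. Every linear functional of $\hat u$ is a positive multiple of some $\xi_0+\langle\xi,u\rangle$, and so has at most $K$ sign changes. For two values $u,u'$,

$$\|u-u'\|_p\le2\big(\|\rho u-\rho'u'\|_p+|\rho-\rho'|\big)\le4\|\hat u-\hat u'\|_p .$$

Proposition A1 now gives $\sum\lambda_j\le60K$. Hence $\sum\omega_j\le135K$, and (i) follows.

In (ii), the points strictly between $s$ and $t$ have total weight at most $\sqrt\delta$. So the polygonal arc from $u(s)$ to $u(t)$ has length at most $\sqrt\delta$, and any two of its directions differ by at most $\sqrt\delta$. Let $L_1,L_2$ be the lengths of its parts before and after $r$; we may assume $L_1+L_2>0$. Then

$$L_2\,(u(r)-u(s))-L_1\,(u(t)-u(r))=\sum_{i,j}\lambda_i\lambda_j(e_i-e_j),$$

where $i$ ranges over the first part and $j$ over the second. The right side has norm at most $L_1L_2\sqrt\delta$. Division by $L_1+L_2$ gives (ii). □

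It suffices to construct meshes for finite sets. Indeed, let $T_i$ be increasing finite sets with union dense in $A$, and suppose that $|X_i|\le q$ and $\psi_{X_i}\ge(1-\varepsilon)\psi_{T_i}$. A subsequence of the $X_i$, written as $q$-tuples, converges. By Assumption 1 its limit is an $\varepsilon$-mesh.

**Theorem 2.1.** Under Assumptions 1 and 2, $q(a,\varepsilon)\le137Kn^{1/4}\varepsilon^{-1/2}$ for all $\varepsilon\in(0,1)$.

*Proof.* Let $T\subset A$ be finite. Reducing $n$ if necessary, we may assume that $\psi_T$ is a norm. By John's theorem [10], after a linear change of variables,

$$n^{-1/2}\|z\|\le\psi_T(z)\le\|z\|.$$

In particular $\|a(t)\|\le1$ on $T$. Apply Lemma 2.1 with $u=a$, $p=2$ and $\delta=\varepsilon n^{-1/2}$. Then

$$\psi_T(z)\le\psi_X(z)+\delta\|z\|\le\psi_X(z)+\varepsilon\psi_T(z).\qquad\square$$

## 3. A Matching Lower Bound

We need a response that can have an isolated peak at any one of many places, although it never has many local maxima. Fix $\eta\triangleq1/100$. Call $a_1,\dots,a_N\in\mathbb R^n$ a *$K$-family* if:

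(F1) for every $z$, the sequence $j\mapsto\langle a_j,z\rangle$ has $\ell\le K$;

(F2) there are $z_1,\dots,z_N$ with $|\langle a_j,z_i\rangle-\delta_{ij}|\le\eta$ for all $i,j$.

**Lemma 3.1.** If $\mathbb R^n$ contains a $K$-family of size $N\ge3$, then there is an $a$ satisfying Assumptions 1 and 2 such that

$$q(a,\varepsilon)\ge\frac{N-2}{16\sqrt\varepsilon}\quad\text{for all }\varepsilon\in(0,3/4]. \tag{4}$$

For each $\varepsilon\le1/2$ there is also a polynomial $a$ satisfying both assumptions, with $q(a,\varepsilon)\ge(N-2)/(20\sqrt\varepsilon)$.

*Proof.* Let $B$ be the quadratic B-spline: $B(x)=3/4-x^2$ for $|x|\le1/2$, $B(x)=(3/2-|x|)^2/2$ for $1/2\le|x|\le3/2$, and $B(x)=0$ otherwise. Put

$$A\triangleq[3/2,\,N-1/2],\qquad a(\alpha)\triangleq\sum_{j=1}^NB(\alpha-j)\,a_j .$$

The weights sum to one on $A$. The derivative of $\phi(z,\cdot)$ is the piecewise linear function with values $\langle a_{j+1}-a_j,z\rangle$ at $j+1/2$. Hence (F1) implies Assumption 2.

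Let $X$ be an $\varepsilon$-mesh, and suppose first that $\varepsilon\le1/20$. Fix $i\in\{2,\dots,N-1\}$. For $|s|\le1/2$ let $z=z_i+s(z_{i+1}-z_{i-1})$ and $h(x)=\phi(z,i+x)$. By (F2), $h$ differs by at most $0.02$ from

$$h_s(x)\triangleq B(x)+s\big(B(x-1)-B(x+1)\big).$$

On the cell $|x|<1/2$ we have $h_s(x)=3/4+sx-x^2$, $|h'-h_s'|\le0.04$ and $|h''+2|\le0.08$.

Let $|x_0|\le1/8$. By the intermediate value theorem, $s$ can be chosen so that $h'(x_0)=0$, and then $|s|\le0.29$. On the cell,

$$0<h(x)\le h(x_0)-0.96\,(x-x_0)^2,\qquad0.73\le h(0)\le h(x_0)\le0.81 .$$

Off the cell $B(x)\le1/2$, so

$$|h(x)|\le B(x)+0.29\,(1-B(x))+0.02\le0.665<(1-\varepsilon)h(x_0).$$

By (2), $X$ has a point in the cell within $\sqrt\varepsilon$ of $i+x_0$. Since $x_0$ was arbitrary, each of the $N-2$ disjoint cells contains at least $1/(8\sqrt\varepsilon)$ points of $X$.

Suppose now that $1/20<\varepsilon\le3/4$. We have $\psi(z_i)\ge0.74$, while $|\phi(z_i,\alpha)|\le\eta$ for $|\alpha-i|\ge3/2$. So $X$ meets each interval $(i-3/2,i+3/2)$, $2\le i\le N-1$. Hence $|X|\ge(N-2)/3$, which completes the proof of (4).

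Finally, let $\tilde a$ be a Bernstein polynomial of $a$. Descartes' rule, applied to the derivative in Bernstein form, shows that this operation does not increase $\ell$. The functions $\phi(z,\cdot)$ form a finite dimensional space, so for large degree $|\langle\tilde a(\alpha)-a(\alpha),z\rangle|\le\varepsilon\psi(z)/4$ for all $z$ and $\alpha$. An $\varepsilon$-mesh for $\tilde a$ is then a $(3\varepsilon/2)$-mesh for $a$, and (4) applies. □

Besides standard Gaussian tail bounds, we use two published results.

(P1) *The Vapnik–Chervonenkis bound* [11, §8.3]. Let $\mathcal S$ be a class of subsets of $\mathbb R^d$, each formed from at most four half-spaces by unions and intersections. Such a class has VC dimension $O(d)$. If $x_1,\dots,x_W$ are independent and identically distributed, then

$$\mathbb E\sup_{S\in\mathcal S}\big|\#\{w:x_w\in S\}-W\Pr(x_1\in S)\big|\le C\sqrt{dW}.$$

(P2) *The Khatri–Šidák inequality* [12,13]. Let $\zeta$ be a centered Gaussian vector, $S$ a symmetric slab and $P$ a finite intersection of symmetric slabs. Then $\Pr(\zeta\in P\cap S)\ge\Pr(\zeta\in P)\Pr(\zeta\in S)$.

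The construction arranges nearly orthogonal vectors in blocks and adds a small linear drift to each block. The drift is too weak to spoil the peaks, but for every $z$ it determines the sign of most increments.

**Theorem 3.1.** There are absolute constants $c,c_0,n_0>0$ with the following property. If $n\ge n_0$ and $n^{3/2}\le K\le e^{c_0n}$, then some $a$ satisfying Assumptions 1 and 2 has

$$q(a,\varepsilon)\ge cKn^{1/4}\varepsilon^{-1/2}\quad\text{for all }\varepsilon\in(0,1/2].$$

*Proof.* By Lemma 3.1 it suffices to find a $K$-family of size at least $cKn^{1/4}$.

(a) *A frame.* Let $v_1,\dots,v_M$ be independent standard Gaussian vectors in $\mathbb R^n$, where $M=C_1n$. For a unit vector $z$, $\Pr(|\langle v_k,z\rangle|<1/10)\le0.08$. By (P1) and Markov's inequality, if the integer $C_1$ and then $n_0$ are large enough, there is a realization such that

$$\max_k\|v_k\|\le2\sqrt n,\qquad\#\{k:|\langle v_k,z\rangle|<1/10\}\le M/4\ \text{ for all unit }z. \tag{5}$$

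Fix this realization.

(b) *The drift.* Let

$$b\triangleq\sum_{k\ge1}2^{-k}\theta_kv_{I_k},$$

where the $\theta_k$ are uniform on $[-1,1]$, the $I_k$ are uniform on $\{1,\dots,M\}$, and all are independent. Then

$$|\langle b,y\rangle|\le\max_k|\langle v_k,y\rangle|\quad\text{for all }y. \tag{6}$$

For unit $z$, let $\nu$ be the first $k$ with $|\langle v_{I_k},z\rangle|\ge1/10$. By (5), $\nu$ is almost surely finite and $\Pr(\nu=k)\le4^{1-k}$. Given all the indices and all coefficients other than $\theta_\nu$, the variable $\langle b,z\rangle$ is uniform on an interval of length at least $2^{1-\nu}/10$. Therefore

$$\Pr(|\langle b,z\rangle|\le t)\le\sum_{k\ge1}4^{1-k}\cdot10\cdot2^kt=40t. \tag{7}$$

(c) *The peak vectors.* Let $\zeta$ be centered Gaussian with covariance $I/n$. There is an absolute $c_1>0$ such that $\Pr(|\|\zeta\|^2-1|>\eta/2)\le2e^{-c_1n}$. Put

$$P\triangleq\{y:|\langle v_k,y\rangle|\le R,\ k=1,\dots,M\}.$$

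By (5) and (P2), if $R$ is a large enough absolute constant,

$$\Pr(\zeta\in P)\ge(1-2e^{-R^2/8})^M\ge e^{-c_1n/2}.$$

Let $y$ have the law of $\zeta$ conditioned on $P$. Then

$$\Pr(|\|y\|^2-1|>\eta/2)\le2e^{-c_1n/2}. \tag{8}$$

By (P2) again, $|\langle y,z\rangle|$ is stochastically dominated by $|\langle\zeta,z\rangle|$. Hence, for unit $z$,

$$\Pr(|\langle y,z\rangle|>t)\le2e^{-nt^2/2},\qquad\mathbb E|\langle y,z\rangle|\le n^{-1/2}. \tag{9}$$

(d) *The family.* Let $\kappa\in(0,1)$ be a small absolute constant, fixed below, and put

$$m\triangleq\lfloor n^{1/4}\rfloor,\qquad W\triangleq\lfloor\kappa K\rfloor,\qquad N\triangleq Wm,\qquad\beta\triangleq\frac{\eta}{2Rm}.$$

Take mutually independent copies $b_w$ of $b$ and $y_{w,j}$ of $y$, for $1\le w\le W$ and $1\le j\le m$. Define, in lexicographic order,

$$a_{w,j}\triangleq y_{w,j}+j\beta\,b_w,\qquad z_{w,j}\triangleq y_{w,j}.$$

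By (6), the drift contributes at most $\eta/2$ to each inner product in (F2). By (8) and (9), (F2) therefore fails with probability at most

$$2Ne^{-c_1n/2}+2N^2e^{-n\eta^2/16}.$$

This is less than $1/4$ if $c_0$ is small and $n_0$ is large.

(e) *The number of monotone pieces.* For $j<m$, call $(w,j)$ *exceptional for $z$* if

$$|\langle y_{w,j+1}-y_{w,j},z\rangle|\ge\beta|\langle b_w,z\rangle|,$$

and let $E(z)$ be the number of exceptional pairs. By (7), (9) and independence, a given pair is exceptional for a given unit $z$ with probability at most $80/(\beta\sqrt n)\le C/m$.

For fixed $j$, the points $(y_{w,j+1}-y_{w,j},\,b_w)\in\mathbb R^{2n}$ are independent and identically distributed. The exceptional region is a union of two intersections of two half-spaces. Applying (P1) and summing over $j$, we obtain

$$\mathbb E\sup_{\|z\|=1}E(z)\le C\big(W+m\sqrt{nW}\big)\le C\sqrt\kappa\,K,$$

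because $m^2n\le K$. With probability at least $3/4$, the supremum is at most four times this bound.

In block $w$, every nonexceptional increment $\langle a_{w,j+1}-a_{w,j},z\rangle$ has the sign of $\langle b_w,z\rangle$. Removing the exceptional increments, and the $W-1$ increments between blocks, leaves at most $E(z)+W$ runs of constant sign. So the sequence has at most $2E(z)+2W$ monotone pieces. For small $\kappa$ this is at most $K$ for all unit $z$.

Thus (F1) and (F2) hold together with positive probability, and $N\ge cKn^{1/4}$. □

Some upper restriction on $K$ is necessary, since $e^{Cn}$ points always suffice for $\varepsilon=1/2$ [4].

The theorem has the following consequence for the step used in [1]. If a mesh has fewer than $q(a,1/2)$ points, there is a $z$ with $\psi(z)=3/2$ and $\psi_X(z)<3/4$. For an activity threshold $\varepsilon_0\le1/4$, no mesh point is $\varepsilon_0$-active at $z$. The step defined by equation (45) of [1] is then zero, although (1) is violated by $1/2$. This does not conflict with the asymptotic theorems of [1], and we do not claim that the examples satisfy their nondegeneracy hypotheses.

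## 4. A Lower Bound with Fewer Local Maxima

In the preceding construction, a suitable $z$ cancels the drift in $n-1$ blocks and exposes all the oscillations there. To treat $K$ as small as $n$, we use a drift at every scale, obtained by fractional summation of white noise.

Let $S$ be the $m\times m$ lower shift matrix and let $D\triangleq I-S$. Real powers of $D$ are defined by the binomial series. For $\gamma\in\{1/2,3/2,5/2\}$,

$$D^{-\gamma}=\sum_{k=0}^{m-1}\frac{\Gamma(k+\gamma)}{\Gamma(\gamma)\,k!}\,S^k,\qquad c(k+1)^{\gamma-1}\le\frac{\Gamma(k+\gamma)}{\Gamma(\gamma)\,k!}\le C(k+1)^{\gamma-1}. \tag{10}$$

For $\xi\in\mathbb R^m$ put

$$f\triangleq D^{-5/2}\xi,\qquad g\triangleq D^{-3/2}\xi,\qquad r\triangleq D^{-1/2}\xi .$$

With $f_0=g_0=0$, we have $g_j=f_j-f_{j-1}$ and $r_j=g_j-g_{j-1}$. If $|g_j|>|r_j|$, then $g_{j-1}$ and $g_j$ have the same nonzero sign. Hence

$$\ell(f)\le1+\#\{j:|g_j|\le|r_j|\}. \tag{11}$$

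Two lemmas give an exponential tail bound for this count.

**Lemma 4.1.** Let $m\ge4$ and $0=j_0<j_1<\dots<j_k\le m$. Define $\rho\in\mathbb R^k$ by

$$\rho_\nu\triangleq r_{j_\nu}-\frac{g_{j_\nu}-g_{j_{\nu-1}}}{j_\nu-j_{\nu-1}}.$$

Then $\|\rho\|\le C(\log m)\|\xi\|$ for all $\xi\in\mathbb R^m$.

*Proof.* For a set $J$ of indices let

$$\mathcal E(J)\triangleq\sum_{i,i'\in J,\ i\ne i'}\frac{(r_i-r_{i'})^2}{(i-i')^2}.$$

The vector $(I-S^h)r$ consists of the first $m$ Taylor coefficients of

$$(1-x^h)(1-x)^{-1/2}\sum_j\xi_jx^{j-1},$$

a function which is continuous on the closed unit disc. On the unit circle $|1-x^h|\le\min\{2,h|1-x|\}$, so $\sum_{h\ge1}h^{-2}|1-x^h|^2\le C|1-x|$. Parseval's identity gives

$$\mathcal E(\{1,\dots,m\})\le2\sum_{h\ge1}h^{-2}\|(I-S^h)r\|^2\le C\|\xi\|^2. \tag{12}$$

Let $J_\nu\triangleq\{j_{\nu-1}+1,\dots,j_\nu\}$, and let $\bar r(h)$ be the mean of $r$ over the last $h$ indices of $J_\nu$. Then $\rho_\nu=\bar r(1)-\bar r(|J_\nu|)$. Suppose $h\le h'\le\min\{2h,|J_\nu|\}$. Summing over $i$ and $i'$ in the two windows, we have

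$$(\bar r(h)-\bar r(h'))^2\le\frac1{hh'}\sum_{i,i'}(r_i-r_{i'})^2\le2\mathcal E(J_\nu),$$

since $(i-i')^2\le2hh'$. At most $\lceil\log_2m\rceil$ such steps lead from $1$ to $|J_\nu|$. Hence $\rho_\nu^2\le C(\log m)^2\mathcal E(J_\nu)$. The sets $J_\nu$ are disjoint, so the result follows from (12). □

The next proof uses the method of local nondeterminism introduced by Berman [14].

**Lemma 4.2.** Let $m\ge4$ and let $\xi$ be standard Gaussian. Let $Z$ be the largest $k$ for which there are $0=j_0<j_1<\dots<j_k\le m$ with $j_\nu-j_{\nu-1}\ge4$ and

$$|g_{j_\nu}|\le|r_{j_\nu}|+2,\qquad\nu=1,\dots,k. \tag{13}$$

Then $\mathbb E\exp(c_2Z/\log^2m)\le2$ for an absolute constant $c_2>0$.

*Proof.* Fix indices with gaps $h_\nu\triangleq j_\nu-j_{\nu-1}\ge4$, and let $\hat g\triangleq(g_{j_1},\dots,g_{j_k})$. If (13) holds, then

$$|g_{j_\nu}|\le|\rho_\nu|+2+\tfrac14\big(|g_{j_\nu}|+|g_{j_{\nu-1}}|\big),$$

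and therefore $\|\hat g\|\le2\|\rho\|+4\sqrt k$.

Let $\xi'\in\mathbb R^k$ be the coordinates of $\xi$ in an orthonormal basis for the span of rows $j_1,\dots,j_k$ of $D^{-3/2}$. Extend this basis, by at most $k$ vectors, so that its span also contains the vectors representing $\rho_1,\dots,\rho_k$. Let $\xi''$ be the additional coordinates.

Then $\hat g=U\xi'$ for a square matrix $U$, and $|\det U|$ is the product of the distances of each selected row from the span of its predecessors. The predecessors of row $j_\nu$ vanish beyond position $j_{\nu-1}$. By (10), that distance is at least $c(1+2+\dots+h_\nu)^{1/2}$. Hence

$$|\det U|\ge\prod_\nu(c\,h_\nu).$$

Apply Lemma 4.1 to the projection of $\xi$ on the span of the extended basis; this projection leaves $\rho$ unchanged. It follows that (13) implies

$$\|U\xi'\|^2\le\Lambda^2\big(\|\xi'\|^2+\|\xi''\|^2+k\big),\qquad\Lambda\triangleq C\log m .$$

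The probability of this event is at most

$$\mathbb E\exp\Big(\frac{\|\xi'\|^2+\|\xi''\|^2+k}{4}-\frac{\|U\xi'\|^2}{4\Lambda^2}\Big)\le\frac{e^{k/4}2^{k/2}}{(2\pi)^{k/2}}\int_{\mathbb R^k}e^{-\|Ux\|^2/(4\Lambda^2)}dx\le\frac{(3\Lambda)^k}{|\det U|}.$$

So (13) has probability at most $\prod_\nu(C\log m/h_\nu)$.

Every $k$-element subset of an admissible set of indices is admissible. Summing over $h_1,\dots,h_k\in\{4,\dots,m\}$ therefore gives $\mathbb E\binom Zk\le(C_2\log^2m)^k$, with $C_2\ge1$. For $\mu\triangleq1/(2C_2\log^2m)$ we obtain

$$\mathbb Ee^{\mu Z/2}\le\mathbb E(1+\mu)^Z\le\sum_{k\ge0}2^{-k}=2.\qquad\square$$

**Theorem 4.1.** There are absolute constants $c,n_0>0$ with the following property. If $n\ge n_0$ and $n\le K\le n^{3/2}$, then some $a$ satisfying Assumptions 1 and 2 has

$$q(a,\varepsilon)\ge\frac{c\,Kn^{1/4}}{(\log n)^3\sqrt\varepsilon}\quad\text{for all }\varepsilon\in(0,1/2].$$

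*Proof.* Put $L\triangleq\log n$. For a small absolute constant $\kappa\in(0,1)$, let

$$d\triangleq\lfloor\kappa n/L^3\rfloor,\qquad m\triangleq\lfloor\kappa(d/L)^{1/4}\rfloor,\qquad W\triangleq\lfloor\kappa K/L^2\rfloor,\qquad N\triangleq Wm.$$

For large $n$ we have $m\ge4$ and $cKn^{1/4}/L^3\le N\le n^2$. We construct a $K$-family of size $N$ in $\mathbb R^d\subset\mathbb R^n$.

Let $H$ be block diagonal with $W$ blocks equal to $D^{-5/2}$. Let $h_j$ be the rows of $H$ and $x_i$ the columns of $H^{-1}$, so that $\langle h_j,x_i\rangle=\delta_{ij}$. By (10), $\|h_j\|\le Cm^2$. Also $\|x_i\|\le C$, because the Taylor coefficients of $(1-x)^{5/2}$ are absolutely summable.

We reduce the dimension in the manner of Johnson and Lindenstrauss [15]. Let $G$ be an $N\times d$ standard Gaussian matrix and put

$$a_j\triangleq G^Th_j,\qquad z_i\triangleq d^{-1}G^Tx_i .$$

(a) *Property (F2).* The number $\langle a_j,z_i\rangle$ is an average of $d$ independent products of two Gaussian variables. Each product has mean $\delta_{ij}$ and subexponential norm at most $Cm^2$. By Bernstein's inequality [11, §2.8], for small $\kappa$,

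$$\Pr\big(|\langle a_j,z_i\rangle-\delta_{ij}|>\eta\big)\le2e^{-cd/m^4}\le2n^{-5}.$$

So (F2) fails with probability at most $2/n$.

(b) *Property (F1).* For fixed unit $z$, the $W$ blocks of $Gz$ are independent standard Gaussian vectors $\xi$. The corresponding blocks of $HGz=(\langle a_j,z\rangle)_j$ are the vectors $f$ above. Let $Z_w(z)$ be the variable of Lemma 4.2 for block $w$. Then

$$\Pr\Big(\sum_wZ_w(z)\ge K/8\Big)\le2^We^{-c_2K/(8L^2)}.$$

Choose an $n^{-3}$-net of the unit sphere of $\mathbb R^d$ with at most $(3n^3)^d\le e^{4Ld}$ points. Since $n\le K$, we have $W+4Ld\le5\kappa K/L^2$. If $\kappa<c_2/40$, then with probability tending to one, $\sum_wZ_w(z')<K/8$ at every point $z'$ of the net. Also $\|G\|\le n^2$ with probability at least $1-1/n$, since the expected squared Frobenius norm is $Nd\le n^3$.

Suppose that both events occur. Let $z$ be any unit vector and $z'$ a nearest point of the net. In passing from $z$ to $z'$, each $g_j$ and $r_j$ changes by at most $Cm\|G\|n^{-3}\le1$. Every index counted in (11) at $z$ therefore satisfies $|g_j|\le|r_j|+2$ at $z'$.

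Discarding $j\le3$ and separating the other indices into residue classes modulo 4, we see that block $w$ has at most $3+4Z_w(z')$ such indices. Counting also the increments between blocks, we obtain

$$\ell(HGz)\le5W+4\sum_wZ_w(z')\le5W+K/2\le K .$$

Thus a $K$-family exists for large $n$, and Lemma 3.1 applies. □

If $a$ has $n$ linearly independent components, then $\phi(z,\cdot)$ can interpolate alternating signs at some $n$ points, so $n\le K+1$. Theorem 2.1, together with Theorem 4.1 for $n=K$, therefore determines the exponent of $K$ when the number of parameters is unrestricted.

**Corollary 4.1.** For all large $K$ and all $\varepsilon\in(0,1/2]$,

$$c\,K^{5/4}(\log K)^{-3}\varepsilon^{-1/2}\le\sup_nQ(n,K,\varepsilon)\le C\,K^{5/4}\varepsilon^{-1/2}.\qquad\square$$

## 5. An Extremal Case

We now take $n$ independent components and the least possible value $K=n-1$. This holds, for example, when the span contains the constants and its derivatives form a Chebyshev space.

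In place of John's theorem we use a path of equioscillating functions, a discrete analogue of Zolotarev's polynomials, generated by exchange steps of Remez type. A *weak* alternation or zigzag is one in which zero terms are allowed. Two published results are needed.

(P3) [16, Chapters 3 and 4] For $0<\sigma<1$, the matrix $E_\sigma\triangleq(\sigma^{(i-j)^2})$ is strictly totally positive. Consequently, if $x\ne0$ and $k$ entries of $E_\sigma x$, taken in order, alternate weakly in sign, then $k$ entries of $x$ alternate strictly.

(P4) [17] Every $n$-dimensional subspace of $\mathbb R^M$ contains a vector with entries in $[-1,1]$ that equals $(-1)^k$ at the $k$th of some $n$ increasing indices.

Let $T$ be a finite ordered set and $V\subset\mathbb R^T$ a space of dimension $n\ge3$. Consider the condition

(H) no nonconstant $h\in V$ has a weak zigzag of length $n$.

Under (H), an element of $V$ that alternates weakly in sign at $n+1$ points is constant, and hence zero. In particular a nonzero element has at most $n-1$ zeros.

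**Lemma 5.1.** Under (H), there are points $\min T=y_1<\dots<y_n=\max T$, functions $h_0,\dots,h_J\in V$ bounded by one in absolute value, and points $x_1^l<\dots<x_{n-1}^l$ for $0\le l\le J$, such that:

(i) $h_l(x_k^l)=(-1)^k$, and also $h_{l+1}(x_k^l)=(-1)^k$ if $l<J$;

(ii) $x_k^l$ is nondecreasing in $l$, and its set of values is $T\cap[y_k,y_{k+1}]$;

(iii) $\sum_l|h_{l+1}(t)-h_l(t)|\le4$ for every $t\in T$.

*Proof.* Take $h_0$ from (P4). By (H), the points where $|h_0|=1$ form exactly $n$ consecutive groups of alternating sign. Let $y_k$ be the last point of group $k$. A point of $T$ before $y_1$ or after $y_n$ would give a weak zigzag of length $n$. So $y_1=\min T$ and $y_n=\max T$. Set $x_k^0=y_k$.

Given $h_l$ and $x^l$, let $v\in V$ be nonzero and vanish at $x_1^l,\dots,x_{n-1}^l$. Put $k_l(t)\triangleq\#\{j:x_j^l<t\}$. Outside $x^l$, the product $(-1)^{k_l(t)}v(t)$ is nonzero. It also has constant sign there, since two points of opposite sign, together with $x^l$, would give a weak alternation at $n+1$ points. Choose $v$ so that this sign is positive.

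Let $h^*=h_l+\lambda v$, where $\lambda\ge0$ is the largest number for which $|h^*|\le1$. There is then a point $y\notin x^l$ with $h^*(y)=(-1)^{k_l(y)}$. If some such $y$ has $k\triangleq k_l(y)\ge1$, set $h_{l+1}=h^*$ and obtain $x^{l+1}$ by replacing $x_k^l$ by $y$. Otherwise set $J=l$ and stop.

Each exchange moves a point to the right, so the process stops. Moreover, $y$ is the successor of $x_k^l$ in $T$. Indeed, an intermediate point, together with $x^l$ and $y$, would give a weak zigzag of length $n$ for the nonconstant function $h^*$.

At termination, $-h^*$ equals $(-1)^k$ at $y_k'$, where $y_1'\triangleq y$ and $y_{k+1}'\triangleq x_k^J$. The function $e\triangleq h_0+h^*$ therefore satisfies

$$(-1)^ke(y_k)\ge0,\qquad(-1)^ke(y_k')\le0 .$$

If $y_k<y_k'$ for some $k$, then $e$ alternates weakly at $y_1,\dots,y_k,y_k',\dots,y_n'$. The case $y_k'<y_k$ is symmetric. If $y_k=y_k'$ for all $k$, then $e$ has $n$ zeros. In every case $h^*=-h_0$.

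Thus $x_k^J$ lies in group $k+1$. It is the last point of that group, since otherwise $y_{k+1}$ would permit another exchange. This proves (i) and (ii).

The increment $h_{l+1}(t)-h_l(t)$ is zero or has sign $(-1)^{k_l(t)}$. For $y_k<t\le y_{k+1}$, (ii) shows that $k_l(t)$ is nonincreasing in $l$ and lies in $\{k-1,k\}$. For $t=y_1$ it is zero. Hence $l\mapsto h_l(t)$ has at most two monotone pieces, with values in $[-1,1]$, and (iii) follows. □

**Theorem 5.1.** Suppose that the components of $a$ are linearly independent and that Assumptions 1 and 2 hold with $K=n-1$. Then $q(a,\varepsilon)\le Cn\varepsilon^{-1/2}$ for all $\varepsilon\in(0,1)$.

*Proof.* If $n=2$, every response is monotone and the endpoints suffice. Let $n\ge3$. As in §2, we work on a finite $T\subset A$, large enough that the restrictions of the responses form a space $V$ of dimension $n$.

We may assume (H). To see this, keep the first value of each $h\in V$ and multiply its vector of increments by $E_\sigma$. This map is invertible, and by (P3) the image of $V$ satisfies (H). The map tends to the identity as $\sigma\to0$. Since $T$ has finitely many subsets, one mesh serves for a sequence $\sigma\to0$, and hence for $V$.

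With the notation of Lemma 5.1, put

$$u(t)\triangleq\tfrac15\big(h_0(t),\ h_1(t)-h_0(t),\ \dots,\ h_J(t)-h_{J-1}(t)\big).$$

Then $\|u(t)\|_1\le1$, and every linear functional of $u$ belongs to $V$. Apply Lemma 2.1 with $p=1$ and $\delta=\varepsilon/5$, and add $y_1,\dots,y_n$ to the output. The resulting set $X$ has at most $Cn\varepsilon^{-1/2}$ points.

Let $s<t$ be consecutive in $X$, with $[s,t]\subset[y_k,y_{k+1}]$. Every $h$ on the polygonal path through $h_0,\dots,h_J$ has the form $5\langle\xi,u(\cdot)\rangle$ with $\|\xi\|_\infty\le1$. Lemma 2.1(ii) therefore gives

$$\max_{T\cap[s,t]}(-1)^kh\le\max\{(-1)^kh(s),\,(-1)^kh(t)\}+\varepsilon. \tag{14}$$

Consider the part of the path from an index with $x_k^l=s$ to an index with $x_k^l=t$. On this part, the left side of (14) equals one. So the two closed conditions

$$(-1)^kh(s)\ge1-\varepsilon,\qquad(-1)^kh(t)\ge1-\varepsilon$$

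cover it. The first holds at its beginning and the second at its end. By connectedness, some $h$ satisfies both.

By Lemma 5.1, this $h$ equals $(-1)^j$ at increasing points $x_j$, $j\ne k$, with $x_j\le s$ for $j<k$ and $x_j\ge t$ for $j>k$. These inequalities are strict, since the sign of $h$ at $x_{k\pm1}$ is opposite to its sign at $s$ and $t$.

Now let $f\in V$ have maximum modulus one, attained at a point $r\in(s,t)$. We may take $f(r)=(-1)^k$. If both $|f(s)|$ and $|f(t)|$ were less than $1-\varepsilon$, the nonzero function $h-f$ would alternate weakly at the $n+1$ points

$$x_1,\dots,x_{k-1},\ s,\ r,\ t,\ x_{k+1},\dots,x_{n-1}.$$

This contradicts (H). Hence $\psi_X\ge(1-\varepsilon)\psi_T$. □

The order in Theorem 5.1 is optimal for $n\ge3$ and $\varepsilon\le1/2$: apply Lemma 3.1 to the standard basis of $\mathbb R^n$, which is an $(n-1)$-family.

The hypothesis $K=n-1$ cannot be relaxed to $K=(1+o(1))n$. Take the example of Theorem 4.1 with both parameters equal to $\lfloor n/\log n\rfloor$, and retain a basis of its components, say $d$ in number. Extend them as constants beyond the right endpoint $\alpha_c$, and adjoin $(\alpha-\alpha_c)_+^j$ for $1\le j\le n-d$. The resulting $n$ components are independent, and $K\le n+n/\log n$. An $\varepsilon$-mesh for them gives one for the original example, and so has at least $c\,n^{5/4}(\log n)^{-17/4}\varepsilon^{-1/2}$ points when $\varepsilon\le1/2$.

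## 6. Conclusion

For two-sided linear constraints, a uniform bound on the number of local maxima is by itself enough for a mesh error of order $q^{-2}$. Accuracy $\tau^2$, which is what [1] requires for a Newton step of length $\tau<1$, is always available with $O(Kn^{1/4}/\tau)$ suitably placed points. For meshes that serve all $z$, and for large $n$, the factor $Kn^{1/4}$ is optimal when $n^{3/2}\le K\le e^{c_0n}$, and optimal up to logarithms when $n\le K\le n^{3/2}$. By Lemma 3.1, requiring polynomial data, with no bound on the degree, does not improve it.

We have not determined whether the logarithms in Theorem 4.1 are needed, nor how the mesh size grows with the excess $K-n+1$ when the components are independent. One-sided and nonlinear constraints are not treated here.

## References

[1] D. Q. Mayne and E. Polak, "A Quadratically Convergent Algorithm for Solving Infinite Dimensional Inequalities," Memorandum UCB/ERL M80/11, University of California, Berkeley, 1980.

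[2] E. Polak and D. Q. Mayne, "An Algorithm for Optimization Problems with Functional Inequality Constraints," IEEE Trans. Automatic Control, AC-21, pp. 184–193, 1976.

[3] G. Still, "Discretization in Semi-Infinite Programming: the Rate of Convergence," Math. Programming, Vol. 91, pp. 53–69, 2001.

[4] B. Kashin, S. Konyagin and V. Temlyakov, "Sampling Discretization of the Uniform Norm," arXiv:2104.01229.

[5] D. Krieg, K. Pozharska, M. Ullrich and T. Ullrich, "Sampling Projections in the Uniform Norm," arXiv:2401.02220.

[6] H. Ehlich and K. Zeller, "Schwankung von Polynomen zwischen Gitterpunkten," Math. Z., Vol. 86, pp. 41–44, 1964.

[7] A. Kroó, "Bernstein–Markov Type Inequalities and Discretization of Norms," Dolomites Res. Notes Approx., Vol. 14, pp. 66–73, 2021.

[8] F. Dai, E. Kosov and V. Temlyakov, "A Survey of Sampling Discretization of Integral and Uniform Norms," arXiv:2603.02459.

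[9] R. M. Dudley, "Metric Entropy of Some Classes of Sets with Differentiable Boundaries," J. Approx. Theory, Vol. 10, pp. 227–236, 1974.

[10] F. John, "Extremum Problems with Inequalities as Subsidiary Conditions," Studies and Essays Presented to R. Courant, Interscience, pp. 187–204, 1948.

[11] R. Vershynin, High-Dimensional Probability, Cambridge University Press, 2018.

[12] C. G. Khatri, "On Certain Inequalities for Normal Distributions and Their Applications to Simultaneous Confidence Bounds," Ann. Math. Statist., Vol. 38, pp. 1853–1867, 1967.

[13] Z. Šidák, "Rectangular Confidence Regions for the Means of Multivariate Normal Distributions," J. Amer. Statist. Assoc., Vol. 62, pp. 626–633, 1967.

[14] S. M. Berman, "Local Nondeterminism and Local Times of Gaussian Processes," Indiana Univ. Math. J., Vol. 23, pp. 69–94, 1973.

[15] W. B. Johnson and J. Lindenstrauss, "Extensions of Lipschitz Mappings into a Hilbert Space," Contemp. Math., Vol. 26, pp. 189–206, 1984.

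[16] A. Pinkus, Totally Positive Matrices, Cambridge University Press, 2010.

[17] I. Chalendar, E. Fricain, A. I. Popov, D. Timotin and V. G. Troitsky, "Finitely Strictly Singular Operators between James Spaces," J. Funct. Anal., Vol. 256, pp. 1258–1268, 2009.

[18] J. W. Milnor, "On the Total Curvature of Knots," Ann. of Math., Vol. 52, pp. 248–257, 1950.

[19] P. Li, G. Samorodnitsky and J. Hopcroft, "Sign Cauchy Projections and Chi-Square Kernel," Advances in Neural Information Processing Systems 26, 2013.

## Appendix

Lemma 2.1 rests on a bound for the length of a sequence of unit vectors in terms of sign changes. For the Euclidean norm this is the classical averaging argument of Crofton, Fáry and Milnor [18]. For $\|\cdot\|_1$ we average over Cauchy projections, whose signs are also studied in [19]. One proof covers both cases, with a constant independent of the dimension.

**Proposition A1.** Let $p\in\{1,2\}$ and let $e_1,\dots,e_M\in\mathbb R^d$ satisfy $\|e_j\|_p=1$. Suppose that, for every $\xi$, at most $K$ indices $j$ satisfy $\langle\xi,e_j\rangle\langle\xi,e_{j+1}\rangle<0$. Then $\sum_j\|e_{j+1}-e_j\|_p\le15K$.

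*Proof.* Let $\xi$ have independent coordinates, standard Cauchy if $p=1$ and standard Gaussian if $p=2$. For $v\ne0$, $\langle\xi,v\rangle$ has the law of $\|v\|_p\,\xi_1$. Hence

$$\mathbb E\log|\langle\xi,v\rangle|=\log\|v\|_p+\mathbb E\log|\xi_1|, \tag{A1}$$

and the last term is finite. For nonzero real numbers $s$ and $t$,

$$\int_0^\infty\log\frac{|s+xt|}{|s-xt|}\,\frac{dx}x=\frac{\pi^2}2\operatorname{sgn}(st). \tag{A2}$$

This follows by scaling, by the substitution $x\mapsto1/x$, and from

$$\int_0^1\log\frac{1+x}{1-x}\,\frac{dx}x=2\sum_{k\ge0}(2k+1)^{-2}=\frac{\pi^2}4 .$$

The integrand in (A2) has constant sign, so its absolute integral is always $\pi^2/2$. Fubini's theorem therefore applies when $s$ and $t$ are random.

Let $e,e'$ be unit vectors, put $s=\langle\xi,e\rangle$ and $t=\langle\xi,e'\rangle$, and let $P\triangleq\Pr(st<0)$. Take expectations in (A2) using (A1), and subtract the result from (A2) with $s=t=1$. This gives

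$$\pi^2P=\int_0^\infty\Big(\log\frac{1+x}{\|e+xe'\|_p}+\log\frac{\|e-xe'\|_p}{|1-x|}\Big)\frac{dx}x .$$

Both logarithms are nonnegative, by the triangle inequality. Let $\Delta\triangleq\|e-e'\|_p\le2$. For $x=1-y$ with $0<y<\Delta/2$, we have $\|e-xe'\|_p\ge\Delta-y$ and $1/x\ge1$. Therefore

$$\pi^2P\ge\int_0^{\Delta/2}\log\frac{\Delta-y}{y}\,dy=\Delta\log2,$$

so that $\Delta\le15P$. Apply this to each pair $e_j,e_{j+1}$. The probabilities sum to the expected number of sign changes, which is at most $K$. □
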